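# Reweighted HSIC Peaks on Two Points: The Exact Limit of Amplifying Dependence by Reweighting One Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependence confined to a small part of a distribution is hard to detect. Li et al. (2025) amplify it by learning weights $\beta(X)$ that maximize the Hilbert-Schmidt Independence Criterion (HSIC) of the reweighted data. We determine how large this objective can become and which weights come close. Under compactness and continuity assumptions, its supremum has a closed form, and every maximizing distribution keeps just two values of $X$, however many regions carry dependence. The same holds for the normalized objective when the response is noisy. The main tool is a new inequality for Hilbert-valued random variables, $4\|\mathrm{Cov}(U,V)\|_{\mathcal{HS}}^2\le\mathrm{Var}(\|U-U'\|\|V-V'\|)$, where $(U',V')$ is an independent copy of $(U,V)$.

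Approaching the supremum is expensive. For a Gaussian kernel and a bounded density on $\mathbb R^d$, weights within a fraction $\delta$ of it retain an effective sample fraction $O(\delta^{d/2})$, and this exponent is sharp. If the only regularizer is a variance penalty $\lambda\to0$, then in smooth problems with an interior optimum the test using the population-optimal weights needs order $\lambda^{-d/(d+2)}$ samples.

## 1. Introduction

Kernel independence tests average evidence over the whole sample (Gretton et al., 2005). When two variables interact only on a small region, most observations contribute noise. Li et al. (2025) call this situation *rare dependence*.

**Example 1.1.** Let $X\sim U(0,1)$ and $Y\in\{0,1\}$, with $\mathbb P(Y=1\mid X=x)=\frac12+\frac14f(x)$. The smooth function $f:[0,1]\to[-1,1]$ consists of any number of bumps of total width $\varepsilon$, with $f(0)=f(1)=0$, $f(\frac14)=1$ and $f(\frac34)=-1$. With a Gaussian kernel on $X$ and the delta kernel on $Y$, HSIC is $O(\varepsilon^2)$.

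Li et al. address such cases by multiplying the joint distribution by a weight $\beta(X)$. This preserves independence when it holds and can enlarge HSIC when it does not. They train $\beta$ by maximizing the reweighted HSIC with two penalties. Their learning guarantee compares the learned value with the best value in a class of weights, and they read the weights as a map of the dependent subpopulation.

This leaves open what the best value is when the class is unrestricted, and what the weights look like as they approach it. One might expect them to spread over the bumps in Example 1.1. We show that they contract to two points, even at the population level, where there is no sampling noise to overfit.

Our contributions, with the regularity conditions stated in Section 2, are the following.

- We prove a variance inequality for cross-covariance operators. It gives the exact supremum of reweighted HSIC and the maximum of distance covariance on any compact set.
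- We also solve the normalized problem for noisy responses. For both objectives, we prove that every near-maximizer is close to a two-point distribution.
- For Gaussian kernels and bounded densities, we obtain the sharp exponent in the trade-off between amplification and effective sample size. In smooth problems with an interior optimum, we find the sample size that the test needs under a vanishing variance penalty.
- We find the supremum over product weights $\beta(X)\gamma(Y)$ for positive continuous densities. For a third reference variable, we show that two values always reach half of the supremum but need not reach all of it.

## 2. Background

**Notations.** The kernels $k_X,k_Y$ are continuous and equal to $1$ on the diagonal. Their feature maps $\psi,\phi$ take values in separable Hilbert spaces. Tensors carry the Hilbert-Schmidt norm, and a prime on a random variable denotes an independent copy. Put

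$$d_X(x,x')=\|\psi(x)-\psi(x')\|,\qquad m(x)=\mathbb E[\phi(Y)\mid X=x],\qquad s(x)=\sqrt{1-\|m(x)\|^2},$$

and define $d_Y$ like $d_X$. Thus $\|m(x)-m(x')\|$ is the maximum mean discrepancy between two conditional laws of $Y$, and $s(x)^2$ is the conditional variance of $\phi(Y)$. The letters $c,K$ denote positive constants that may change from line to line.

**Assumption 2.1.** The support $\mathcal X$ of $X$ is a compact metric space, $\psi$ is injective, and $m$ is continuous and not constant.

For characteristic $k_Y$, a nonconstant $m$ just means that $X$ and $Y$ are dependent.

**Definition 2.2** (Reweighted objectives)**.** Let $\mathcal B=\{\beta\ge0:\mathbb E\beta(X)=1\}$. For a probability measure $\mu$ on $\mathcal X$, define

$$H(\mu)=\|\mathrm{Cov}_\mu(\psi(X),m(X))\|^2,\qquad J(\mu)=\frac{H(\mu)}{(1-\|\mathbb E_\mu\psi\|^2)(1-\|\mathbb E_\mu m\|^2)},$$

with $0/0=0$. For $\mu=\beta\mathbb P_X$, these are the population objective $\mathrm{HSIC}^\beta(X,Y)$ of Li et al. and the normalized version used in their experiments. We call $1/\mathbb E\beta^2$ the *effective sample fraction*.

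## 3. Method

We first explain why the maximization is delicate (§ 3.1). We then state the variance inequality (§ 3.2), solve the two optimization problems (§ 3.3, § 3.4), and describe their near-maximizers (§ 3.5).

### 3.1. Motivation

Let $D=\|U-U'\|\|V-V'\|$ and suppose $D\le\Delta$. The identity $\mathrm{Cov}(U,V)=\frac12\mathbb E[(U-U')\otimes(V-V')]$ gives $\|\mathrm{Cov}(U,V)\|\le\Delta/2$. Equal masses on a pair with $D=\Delta$ give $\Delta/4$. So the order of the supremum is easy to find, but identifying the maximizers requires closing this gap.

**Example 3.1.** Let $X=Y$ take three values with probabilities $\frac13+e_i$, and use delta kernels. With $S=\sum_ie_i^2$, direct expansion gives

$$\mathrm{HSIC}=\tfrac29-\tfrac13S-2\textstyle\sum_ie_i^3+S^2.\tag{1}$$

The uniform law is a strict local maximum, although two points give the larger value $\frac14$. In the trace norm the ranking is reversed: three points give $\frac23$ and two give $\frac12$.

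A proof that two points suffice therefore cannot rely on local improvement alone, and it must use a property of the Hilbert-Schmidt norm.

### 3.2. A Variance Inequality for Cross-Covariance Operators

**Theorem 3.2** (Variance inequality)**.** *Let $U,V$ take values in separable real Hilbert spaces, with $\mathbb E\|U\|^2$, $\mathbb E\|V\|^2$ and $\mathbb E[\|U\|^2\|V\|^2]$ finite. Then*

$$4\|\mathrm{Cov}(U,V)\|^2\le\mathrm{Var}\big(\|U-U'\|\,\|V-V'\|\big).\tag{2}$$

*In particular,*

$$\|\mathrm{Cov}(U,V)\|\le\tfrac14\operatorname{ess\,sup}\|U-U'\|\,\|V-V'\|.\tag{3}$$

*Both are equalities for a uniform law on two points.*

The proof is in Appendix A. Since (3) contains the maximum of a product, it is attained on every compact set of possible values of $(U,V)$. A first consequence concerns distance covariance (Székely et al., 2007).

**Corollary 3.3.** *For Euclidean random vectors with $\mathbb E|X|$, $\mathbb E|Y|$ and $\mathbb E[|X||Y|]$ finite,*

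$$\mathrm{dCov}^2(X,Y)\le\mathrm{Var}\sqrt{|X-X'||Y-Y'|}.$$

*The maximum of $\mathrm{dCov}^2$ over all laws on a nonempty compact set is $\frac14\max|x-x'||y-y'|$, taken over pairs of points $(x,y),(x',y')$ of that set.*

### 3.3. Optimal Reweighting

**Theorem 3.4** (Limit of amplification)**.** *Under Assumption 2.1,*

$$\sup_{\beta\in\mathcal B}\mathrm{HSIC}^\beta(X,Y)=\max_\mu H(\mu)=H^*:=\frac1{16}\max_{x,x'}d_X(x,x')^2\,\|m(x)-m(x')\|^2.$$

*The maximizing measures are exactly $\frac12(\delta_x+\delta_{x'})$ for the maximizing pairs. If $\mathbb P_X$ has no atoms, no weight function attains the supremum.*

Given the conditional law of $Y$, the value $H^*$ depends on $\mathbb P_X$ only through its support. In Example 1.1 it is at least $d_X(\frac14,\frac34)^2/32$ for every $\varepsilon$. Reweighting can thus remove the effect of rarity on the objective entirely.

Inequality (3) also applies to a weighted sample. For the plug-in statistic of Li et al. on any dataset $\mathcal D$, it gives

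$$\max_{\beta_i\ge0,\ \sum_i\beta_i=n}\mathrm{HSIC}_b^\beta(\mathcal D)=\tfrac14\max_{i,j}\big(1-k_X(x_i,x_j)\big)\big(1-k_Y(y_i,y_j)\big).$$

Without penalties, this nonconvex quartic program is therefore solved exactly with $O(n^2)$ kernel evaluations.

### 3.4. Normalized Version

**Theorem 3.5.** *Under Assumption 2.1, suppose that $s>0$ on $\mathcal X$. Then*

$$\sup_{\beta\in\mathcal B}J(\beta\mathbb P_X)=\max_\mu J(\mu)=J^*:=\max_{x,x'}\frac{\|m(x)-m(x')\|^2}{\|m(x)-m(x')\|^2+(s(x)+s(x'))^2}.$$

*The maximizing measures are exactly those supported on a maximizing pair, with mass $s(x')/(s(x)+s(x'))$ at $x$.*

This value does not depend on $k_X$. In Example 1.1 it equals $\frac14$, attained at the pair $(\frac14,\frac34)$.

### 3.5. Stability of the Optimum

The next result applies to any weights, regardless of how they were parametrized, penalized or learned.

**Theorem 3.6** (Stability)**.** *Under Assumption 2.1, let $\mu$ be a probability measure on $\mathcal X$ and put $\delta=1-H(\mu)/H^*$. There are $x_1,x_2\in\mathcal X$ such that*

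$$\int\min_{j=1,2}d_X(x,x_j)^2\,d\mu(x)\le K_0\,\delta,$$

*where $K_0$ is an absolute constant. If $s>0$, the same holds with $\delta=(1-J(\mu)/J^*)/J^*$.*

**Corollary 3.7** (Cost in effective sample size)**.** *Suppose also that $X\in\mathbb R^d$ has a bounded density $p$ and $k_X(x,x')=e^{-|x-x'|^2/2\sigma^2}$. Let $\beta\in\mathcal B$, and define $\delta$ in either way for $\mu=\beta\mathbb P_X$. There are absolute constants $c,K$ such that $\delta\le c$ implies*

$$\frac1{\mathbb E\beta^2}\le8\|p\|_\infty\Big(\frac{K\sigma^2\delta}{d}\Big)^{d/2}.$$

For example, let $X$ be uniform on $[0,1]^d$ with $\sigma^2$ of order $d$, as in the median heuristic. Coming within a small fixed percentage of $H^*$ then leaves an effective sample fraction exponentially small in $d$.

The proofs for § 3.3–3.5 are in Appendix B.

## 4. Application in Independence Testing

We now give the test the exact solution of its population learning problem. Let $F$ be $H$ or $J$, with maximum $F^*$, and consider

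$$\beta_\lambda\in\arg\max_{\beta\in\mathcal B}\ \log F(\beta\mathbb P_X)-\lambda\,\mathbb E(\beta-1)^2.\tag{4}$$

This is the population form of problem (9) of Li et al., with their variance penalty and without their smoothness penalty.

On $n$ test points with weights $\beta_i=\beta_\lambda(x_i)$, their statistic is $\|\hat\Sigma\|^2$, where

$$\hat\Sigma=\frac1n\sum_i\beta_i\,\psi(x_i)\otimes\phi(y_i)-\Big(\frac1n\sum_i\beta_i\psi(x_i)\Big)\otimes\Big(\frac1n\sum_i\beta_i\phi(y_i)\Big).\tag{5}$$

The $p$-value is the fraction of random permutations of the $y_i$ whose statistic is at least the observed one. The test rejects when this is at most a fixed $\alpha\in(0,1)$.

**Assumption 4.1.** Assumption 2.1 holds with $\mathcal X=[0,1]^d$. The density of $X$ is bounded above and away from zero, $k_X$ is Gaussian, and $m$ is Lipschitz. If $F=J$, then $s>0$.

We call the problem *regular* if, in addition, $m$ is twice continuously differentiable and some maximizer of $F$ has both atoms in the interior of $\mathcal X$.

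**Theorem 4.2.** *Under Assumption 4.1, problem (4) has a solution. For all sufficiently small $\lambda>0$, every solution has the following properties, with constants depending only on the distribution and the kernels.*

*(i) The weight $\beta_\lambda$ vanishes almost everywhere outside two balls of radius $K\lambda^{1/(2d+2)}$. The power of the test is at most $Kn\lambda^{d/(2d+2)}$.*

*(ii) If the problem is regular, the radius improves to $K\lambda^{1/(d+2)}$, and*

$$\mathbb P(\beta_\lambda>0)\asymp\frac1{\mathbb E\beta_\lambda^2}\asymp\lambda^{\frac d{d+2}},\qquad1-\frac{F(\beta_\lambda\mathbb P_X)}{F^*}\asymp\lambda^{\frac2{d+2}}.$$

*As $\lambda\to0$, the power tends to $0$ if $n\lambda^{d/(d+2)}\to0$, and to $1$ if $n\lambda^{d/(d+2)}\to\infty$.*

The proof is in Appendix C. Part (ii) shows that the exponent $d/2$ in Corollary 3.7 is sharp.

Example 1.1 is regular for both objectives. For $H$, the inequality $d_X(0,1)\le2d_X(\frac14,\frac34)$ shows that the pair $(\frac14,\frac34)$ is at least as good as any pair containing an endpoint. The optimal weights there live on two intervals of length $O(\lambda^{1/3})$, whatever the number of bumps.

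## 5. Other Reference Variables

Li et al. also allow product weights $\beta(X)\gamma(Y)$. These are the only weights that turn a product law into a product law, since a ratio of product densities is itself a product.

**Theorem 5.1** (Product weights)**.** *Let $X,Y$ have compact metric supports, and let $\mathbb P_{XY}$ have a positive continuous density $p$ with respect to $\mathbb P_X\otimes\mathbb P_Y$. The supremum of HSIC over all product reweightings is*

$$\frac1{16}\max_{x,x',y,y'}d_X(x,x')^2\,d_Y(y,y')^2\,\tanh^2\!\Big(\frac14\log\frac{p(x,y)\,p(x',y')}{p(x,y')\,p(x',y)}\Big).$$

The weights may instead depend on a third variable $C$, as they do in the causal discovery method of Li et al.

**Proposition 5.2** (A third variable)**.** *Let $C$ have compact metric support. Suppose that the conditional means of $\psi(X)$, $\phi(Y)$ and $\psi(X)\otimes\phi(Y)$ given $C=z$ are continuous in $z$. Let $H_2$ be the largest HSIC of a mixture $\frac12(\mathbb P_{XY|z}+\mathbb P_{XY|z'})$. Then*

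$$H_2\le\sup_{\beta}\mathrm{HSIC}^{\beta(C)}(X,Y)\le2H_2.$$

*The first inequality is an equality if $X\perp\!\!\!\perp Y\mid C$. Without this condition, there is an example in which no mixture of two conditional laws is optimal.*

Both proofs are in Appendix D. We do not know the best constant in place of $2$.

## 6. Discussion

The classical inequality of Grüss (1935) bounds a scalar covariance by a quarter of the product of two ranges. The closest result to (3) that we know is due to Çamkıran (2023), who found the maximum of distance covariance on a product of two compact sets in terms of their diameters. A product of diameters is generally not attainable by reweighting, because $(\psi(x),m(x))$ is confined to a graph and the two diameters may occur at different pairs. Corollary 3.3 removes the product restriction. The case $U=V$ of (2) follows from the Hoeffding decomposition, and Edelmann et al. (2020) give related bounds for distance variance. We are not aware of an earlier version for two different variables.

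Sparse optimal inputs are familiar in information theory. Smith (1971) proved that the optimal input of the amplitude-constrained Gaussian channel is discrete. Ordentlich & Polyanskiy (2022) proved that binary inputs determine strong data processing constants, and Theorem 3.5 is a kernel relative of their result. Mutual information itself has no two-point principle, as $Y=X$ on a large alphabet shows. The hyperbolic tangent in Theorem 5.1 is Yule's (1912) coefficient of colligation, which also appears in Birkhoff's (1957) contraction theorem.

It is known that maximizing a kernel statistic differs from maximizing power (Gretton et al., 2012; Xu et al., 2026), and that maximizing HSIC can miss relevant features (Liu & Ruan, 2024). Our results quantify this difference for sample weights.

They do not conflict with the experiments of Li et al., which keep both penalties positive. They show that the penalties determine the population target as well as controlling overfitting, and that a zero weight is not by itself evidence of local independence. Theorem 4.2 does not cover a positive smoothness penalty, although Theorem 3.6 and Corollary 3.7 do. We have not treated the conditional statistic.

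## 7. Conclusion

Under compactness and continuity, reweighting one variable amplifies HSIC exactly as far as the best comparison of two conditional distributions. Weights that approach this limit must concentrate near two points. For Gaussian kernels and bounded densities, better optimization of this objective therefore ends in a vanishing effective sample fraction.

## References

- Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*
- Çamkıran, J. (2023). The maximum distance covariance of bounded random vectors. arXiv:2306.17067.
- Edelmann, D., Richards, D., Vogel, D. (2020). The distance standard deviation. *Ann. Statist.*
- Gretton, A., Bousquet, O., Smola, A., Schölkopf, B. (2005). Measuring statistical dependence with Hilbert-Schmidt norms. *ALT*.
- Gretton, A., et al. (2012). Optimal kernel choice for large-scale two-sample tests. *NeurIPS*.
- Grüss, G. (1935). *Math. Z.* 39, 215–226.
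- Li, Y., Xia, Y., Wang, X., Chen, Z., Peng, L., Gong, M., Zhang, K. (2025). Extracting rare dependence patterns via adaptive sample reweighting. *ICML*.
- Liu, K., Ruan, F. (2024). On the limitation of kernel dependence maximization for feature selection. arXiv:2406.06903.
- Lyons, R. (2013). Distance covariance in metric spaces. *Ann. Probab.*
- Ordentlich, O., Polyanskiy, Y. (2022). Strong data processing constant is achieved by binary inputs. *IEEE Trans. Inf. Theory*.
- Smith, J. G. (1971). The information capacity of amplitude- and variance-constrained scalar Gaussian channels. *Information and Control*.
- Székely, G., Rizzo, M., Bakirov, N. (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.*
- Xu, N., Liu, F., Sutherland, D. J. (2026). Learning representations for independence testing. *TMLR*.
- Yule, G. U. (1912). On the methods of measuring association between two attributes. *J. Roy. Statist. Soc.*

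# A. Details about the Variance Inequality

## A.1. Proof of Theorem 3.2

Center $U$ and $V$, which preserves the moment conditions. Put

$$h=\|\mathrm{Cov}(U,V)\|^2=\mathbb E[\langle U,U'\rangle\langle V,V'\rangle],\qquad A=\|U\|^2+\|U'\|^2.$$

Factor $D=\|U-U'\|\|V-V'\|$ as $D=rw$, where

$$r=\frac{\|U-U'\|}{\sqrt A}\quad(r=0\text{ if }A=0),\qquad w=\sqrt A\,\|V-V'\|.$$

Since $\|U-U'\|^2=A-2\langle U,U'\rangle$,

$$\mathbb ED^2=\mathbb Ew^2-2\,\mathbb E\big[\langle U,U'\rangle\big(\|V\|^2+\|V'\|^2-2\langle V,V'\rangle\big)\big]=\mathbb Ew^2+4h.\tag{6}$$

The terms with $\|V\|^2$ and $\|V'\|^2$ vanish because $\mathbb EU=0$.

Next, write $1/A=\int_0^\infty e^{-tA}dt$ on $\{A>0\}$. Fubini's theorem applies because $|\langle U,U'\rangle|\le A/2$, and it gives

$$\mathbb Er^2=\mathbb P(A>0)-2\int_0^\infty\big\|\mathbb E[Ue^{-t\|U\|^2}]\big\|^2dt\le1.\tag{7}$$

By Cauchy-Schwarz, $(\mathbb ED)^2\le\mathbb Er^2\,\mathbb Ew^2\le\mathbb Ew^2$. Together with (6), this proves (2).

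A variable with values in $[0,\Delta]$ has variance at most $\Delta^2/4$, which proves (3).

Finally, masses $p$ and $q=1-p$ on $(u,v)$ and $(u',v')$ have covariance

$$pq\,(u-u')\otimes(v-v').\tag{8}$$

For $p=\frac12$, this gives equality in both (2) and (3). $\square$

## A.2. Proof of Corollary 3.3

Euclidean space has a Hilbert embedding $\iota$ with $\iota(0)=0$ and $\|\iota(x)-\iota(x')\|^2=|x-x'|$. Under finite first moments, $\mathrm{dCov}^2(X,Y)=4\|\mathrm{Cov}(\iota(X),\iota(Y))\|^2$ (Lyons, 2013). Apply Theorem 3.2. $\square$

# B. Details about Optimal Reweighting

Every ball in $\mathcal X$ has positive probability. Hence every two-point measure is a weak limit of measures $\beta\mathbb P_X$. The functional $H$ is weakly continuous, and so is $J$ wherever its denominator is positive. It therefore suffices to maximize over all probability measures and exhibit two-point maximizers.

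## B.1. The Values in Theorems 3.4 and 3.5

For $H$, apply (3) to $(\psi(X),m(X))$ under $\mu$. This gives $H(\mu)\le H^*$, and (8) gives attainment.

For $J$, formula (8) shows that masses $p,q>0$ on distinct points $x,x'$ give

$$J=\frac{\|m(x)-m(x')\|^2}{\|m(x)-m(x')\|^2+s(x)^2/q+s(x')^2/p}.\tag{9}$$

The minimum of $s(x)^2/q+s(x')^2/p$ is $(s(x)+s(x'))^2$, attained only at $p=s(x')/(s(x)+s(x'))$. So $J^*$ is attained.

For the upper bound, put

$$\kappa=\max_{x,x'}\frac{\|m(x)-m(x')\|}{s(x)+s(x')},\qquad\text{so that}\qquad\frac1{J^*}=1+\frac1{\kappa^2}.$$

Fix $\mu$ with $H(\mu)>0$, and take expectations under $\mu$. Write the principal component expansion

$$m(X)-\mathbb Em=\sum_j\sqrt{v_j}\,g_j(X)\,e_j,$$

where $v_1\ge v_2\ge\dots\ge0$. For the indices with $v_j>0$, the $e_j$ are orthonormal and the $g_j$ are centered and orthonormal in $L^2(\mu)$.

Let $g=\langle m,e_1\rangle$. By the definition of $\kappa$, $\max(g-\kappa s)\le\min(g+\kappa s)$. Any number $t$ between these two satisfies $|g-t|\le\kappa s$ everywhere. Thus $v_1=\mathrm{Var}\,g\le\kappa^2\,\mathbb Es^2$, and

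$$1-\|\mathbb Em\|^2=\sum_jv_j+\mathbb Es^2\ge\frac{v_1}{J^*}+v_2.$$

Now set

$$U=\psi(X)-\mathbb E\psi,\qquad a=\mathbb E[g_1U],\qquad W=U-g_1a,\qquad\theta=\frac{\mathbb E\|W\|^2}{\mathbb E\|U\|^2},\qquad\eta=\frac{v_2}{v_1}.$$

Then $\mathbb E\|U\|^2=\|a\|^2+\mathbb E\|W\|^2$. Bessel's inequality gives

$$H(\mu)=\sum_jv_j\|\mathbb E[g_jU]\|^2\le v_1\|a\|^2+v_2\,\mathbb E\|W\|^2.$$

Combining these bounds,

$$\frac{J(\mu)}{J^*}\le\frac{1-\theta(1-\eta)}{1+J^*\eta}\le1.\tag{10}$$

This proves both formulas. The maximizers are identified in B.3. $\square$

## B.2. Proof of Theorem 3.6

**The objective $H$.** Use the notation of A.1 with $U=\psi(X)-\mathbb E_\mu\psi$ and $V=(m(X)-\mathbb E_\mu m)/(4\sqrt{H^*})$. Then $0\le D\le1$ and $h=(1-\delta)/16$. Expanding the square below and using (6) gives the identity

$$\frac\delta4=\mathbb E[D(1-D)]+\mathbb E\xi+\frac{1-\mathbb Er^2}4,\qquad\xi:=\Big(w-\frac r2\Big)^2.\tag{11}$$

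All three terms are nonnegative, the last by (7).

Let $\rho=r^2/2\in[0,1]$. We have the two pointwise bounds

$$\rho\le2(w^2+r^2/4)=2(\xi+D),\qquad(D-\rho)^2=r^2\xi\le2\xi.$$

Suppose $\rho\le\frac34$. If $D\le\frac78$, the first bound gives $\rho\le2\xi+16D(1-D)$. If $D>\frac78$, the second gives $\xi>\frac1{128}$, so $\rho\le96\xi$. Hence (11) implies

$$\mathbb E[\rho\,\mathbb 1\{\rho\le\tfrac34\}]\le24\delta.\tag{12}$$

Since $d_X^2\le4$, we may assume $\delta\le\frac1{100}$. By (11), $\mathbb E\rho\ge(1-\delta)/2$. Together with (12), this gives $\mathbb P(\rho>\frac34)\ge\frac14$.

Draw three independent points, and let $\rho_{ij}$ be the value of $\rho$ for each pair. They cannot all exceed $\frac34$. If they did, then $\sum_{i<j}\|U_i-U_j\|^2>3\sum_i\|U_i\|^2$, whereas the left side equals $3\sum_i\|U_i\|^2-\|\sum_iU_i\|^2$. It follows from (12) that

$$\mathbb E\big[\mathbb 1\{\rho_{12}>\tfrac34\}\min(\rho_{13},\rho_{23})\big]\le48\delta.$$

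So for some values $x_1,x_2$ of the first two points, the conditional mean of $\min(\rho_{13},\rho_{23})$ is at most $192\delta$. Finally, $d_X^2=2A\rho\le16\rho$, because $\|U\|\le2$. This proves the claim for $H$.

**The objective $J$.** Let $\delta_0=1-J(\mu)/J^*$. We may assume $\delta_0\le J^*/4$, since otherwise the claim follows from $d_X^2\le4$. Then (10) gives $\eta\le\frac13$ and $\theta\le\frac32\delta_0\le\frac38$. In particular, $a\ne0$.

Put $e=a/\|a\|$ and write $\psi(X)=Le+N$ with $N\perp e$. The vector $N-\mathbb EN$ is a projection of $W$. Therefore

$$\mathbb E\|N-\mathbb EN\|^2\le\theta\,\mathbb E\|U\|^2\le\theta,\qquad\ell^2:=\mathbb EL^2\ge\mathrm{Var}\,L\ge(1-\theta)\,\mathbb E\|U\|^2.$$

We have $L^2=1-\|N\|^2$, and the squared norm is $2$-Lipschitz on the unit ball. Hence $\mathrm{Var}(L^2)\le4\theta\,\mathbb E\|U\|^2$, and

$$\mathbb E(|L|-\ell)^2\le\frac{\mathrm{Var}(L^2)}{\ell^2}\le\frac{4\theta}{1-\theta}.$$

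The mean squared distance from $\psi(X)$ to the nearer of the two centers $\mathbb EN\pm\ell e$ is thus at most $\theta+4\theta/(1-\theta)\le12\delta_0$. Replacing each center by a nearest point of $\psi(\mathcal X)$ at most doubles these distances. Since $\delta_0\le\delta$, the claim follows. $\square$

## B.3. The Maximizers in Theorems 3.4 and 3.5

By Theorem 3.6 with $\delta=0$ and the injectivity of $\psi$, a maximizer is supported on at most two points. Formulas (8) and (9) then determine the pair and the masses. $\square$

## B.4. Proof of Corollary 3.7

Let $G=\{x:\min_jd_X(x,x_j)^2\le2K_0\delta\}$. Markov's inequality gives $\mu(G)\ge\frac12$. By Cauchy-Schwarz, $\frac14\le\mathbb E\beta^2\cdot\mathbb P_X(G)$.

If $2K_0\delta\le1$, then $G$ lies in two Euclidean balls of squared radius $R^2=4K_0\sigma^2\delta$. Each has volume at most $(2\pi eR^2/d)^{d/2}$, which gives the stated bound. $\square$

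# C. Proof of Theorem 4.2

**Step 1: smoothness and existence.** Let $T(x)=(\psi(x),m(x),\psi(x)\otimes m(x))$ and $T_\mu=\int T\,d\mu$. The map $T$ is Lipschitz, and $d_X(x,x')\asymp|x-x'|$ on the cube. We can write $\log F(\mu)=\Phi(T_\mu)$. For $F=H$,

$$\Phi(t)=\log\|t_3-t_1\otimes t_2\|^2.$$

For $F=J$, one subtracts $\log(1-\|t_1\|^2)+\log(1-\|t_2\|^2)$.

A positive lower bound on $F(\mu)$ implies one on $H(\mu)$. For $F=J$, this holds because

$$J(\mu)\le\frac{\mathrm{Var}_\mu m}{\min s^2}\le K\,\mathrm{Var}_\mu\psi,\qquad H(\mu)\ge J(\mu)\,\mathrm{Var}_\mu\psi\,\min s^2,$$

where $\mathrm{Var}$ denotes total variance. Both factors in the denominator of $J$ are at least $H$. Consequently, whenever $F(\mu)\ge c$, the first two derivatives of $\Phi$ are uniformly bounded on a ball of fixed radius around $T_\mu$.

A maximizing sequence for (4) is bounded in $L^2(\mathbb P_X)$ and has $F$ bounded away from zero. Take a weakly convergent subsequence, whose limit lies in $\mathcal B$. The map $\beta\mapsto\mathbb E[\beta T]$ is Hilbert-Schmidt, so the moments converge in norm. The penalty is weakly lower semicontinuous. Hence the limit solves (4).

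**Step 2: the optimal value.** Write $\beta=\beta_\lambda$, $\mu=\beta\mathbb P_X$ and

$$\tau=\log\frac{F^*}{F(\mu)}+\lambda\,\mathbb E\beta^2.$$

Since $\mathbb E(\beta-1)^2=\mathbb E\beta^2-1$, the solution minimizes this expression.

Take a two-point maximizer of $F$. Replace each atom by the uniform distribution on the part of the cube within distance $R$ of it. The resulting weight has second moment at most $KR^{-d}$, and the mean of $T$ moves by $O(R)$. In the regular case it moves by $O(R^2)$, because the linear term integrates to zero on an interior ball. Optimizing over $R$ gives

$$\tau\le K\lambda^{1/(d+1)}\ \text{ in general},\qquad\tau\le K\lambda^{2/(d+2)}\ \text{ in the regular case}.\tag{13}$$

**Step 3: two clusters.** We have $1-F(\mu)/F^*\le\tau$. Theorem 3.6 therefore gives points $x_1,x_2$ with $\int\min_j|x-x_j|^2d\mu\le K\tau$. Assign each point of the cube to its nearer center, and write accordingly $\mu=p_1\mu_1+p_2\mu_2$. For small $\lambda$,

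$$c\le H(\mu)\le K\,\mathrm{Var}_\mu X\le K\big(p_1p_2|x_1-x_2|^2+\tau\big).$$

It follows that

$$p_j\ge c,\qquad|x_1-x_2|\ge c,\qquad\int|z-x_j|^2d\mu_j(z)\le K\tau.\tag{14}$$

**Step 4: the whole support lies near the centers.** Let $G(x)=\langle\nabla\Phi(T_\mu),T(x)\rangle$. Perturb $\beta$ to $\beta(1+\epsilon g)$, where $g$ is bounded and $\int g\,d\mu=0$. Optimality gives $\int g\,(G-2\lambda\beta)\,d\mu=0$. So $G-2\lambda\beta$ equals a constant almost everywhere on $\{\beta>0\}$.

Fix a point $x$ of this set at which the equality holds. Say its nearer center is $x_1$, and put $R=|x-x_1|$. For a small $t\in(0,p_1/2]$, consider the probability measure

$$\nu=\mu+t(\delta_x-\mu_1).$$

The first-order change of $\log F$ in this direction is

$$G(x)-\int G\,d\mu_1=2\lambda\Big(\beta(x)-\int\beta\,d\mu_1\Big)\ge-\frac{2\lambda\,\mathbb E\beta^2}{p_1}\ge-K\tau.$$

Also, $\|T(x)-T_{\mu_1}\|^2\le K(R^2+\tau)$ by (14). Taylor's theorem now gives

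$$1-F(\nu)/F^*\le K(\tau+t^2R^2).$$

Apply Theorem 3.6 to $\nu$. Among three independent draws $X_1,X_2,X_3$ from $\nu$, two share their nearer center. Hence

$$\mathbb E\min_{i<j}|X_i-X_j|^2\le K(\tau+t^2R^2).\tag{15}$$

On the other hand, $\nu\ge t\delta_x+\frac12p_1\mu_1+p_2\mu_2$. The left side of (15) is therefore at least $ct\,\mathbb EM^2$, where

$$M=\min(|x-Z_1|,|x-Z_2|,|Z_1-Z_2|)$$

for independent $Z_j\sim\mu_j$. The triangle inequality gives

$$M+|Z_1-x_1|+|Z_2-x_2|\ge\min(R,|x_1-x_2|)\ge cR,$$

using (14) and $R\le\sqrt d$. Thus $\mathbb EM^2\ge cR^2-K\tau$.

Comparing with (15), we obtain $tR^2\le K(\tau+t^2R^2)$, with $K$ independent of $t$, $x$ and $\lambda$. Taking $t$ to be a sufficiently small constant yields $R^2\le K\tau$.

With (13), this proves both claims about the radius. By Cauchy-Schwarz, it also gives

$$\frac\lambda\tau\le\frac1{\mathbb E\beta^2}\le\mathbb P(\beta>0)\le K\tau^{d/2}.$$

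In the regular case, the left end is at least $c\lambda^{d/(d+2)}$ and the right end is at most $K\lambda^{d/(d+2)}$. The upper bound on $1-F(\mu)/F^*$ follows from (13), and the lower bound from Corollary 3.7.

**Step 5: power.** If every test point has weight zero, all permuted statistics vanish and the $p$-value is $1$. The power is therefore at most $n\,\mathbb P(\beta>0)$. This proves the upper bounds on power in (i) and (ii).

It remains to treat the regular case with $n\lambda^{d/(d+2)}\to\infty$. Then $\mathbb E\beta^2/n\to0$. Each of the three averages in (5), and also $\bar\beta=n^{-1}\sum_i\beta_i$, has variance at most $\mathbb E\beta^2/n$. Hence $\|\hat\Sigma\|^2-H(\mu)\to0$ in probability, while $H(\mu)\ge c$.

For Hilbert space vectors $a_i,b_i$ and a uniform permutation $\pi$, the usual permutation variance formula, summed over coordinates, gives

$$\mathbb E_\pi\Big\|\frac1n\sum_ia_i\otimes b_{\pi(i)}-\bar a\otimes\bar b\Big\|^2\le\frac1{n-1}\Big(\frac1n\sum_i\|a_i\|^2\Big)\Big(\frac1n\sum_i\|b_i\|^2\Big).$$

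Apply this with $b_i=\phi(y_i)$, first for $a_i=\beta_i\psi(x_i)$ and then for $a_i=\beta_i$. The permuted version of (5) is

$$(1-\bar\beta)\Big(\frac1n\sum_i\beta_i\psi(x_i)\Big)\otimes\bar b+o_P(1)=o_P(1).$$

So the expected $p$-value tends to zero. By Markov's inequality, the power tends to one. $\square$

# D. Details about Other Reference Variables

## D.1. Proof of Theorem 5.1

For finite nonzero measures $\mu,\nu$, let $Q_{\mu,\nu}$ be the probability law proportional to $p(x,y)\,\mu(dx)\,\nu(dy)$. Every product reweighting has this form.

Fix $\nu$. The conditional law of $Y$ given $X=x$ does not depend on $\mu$, and its mean embedding is continuous in $x$. Since $p>0$, the marginal of $X$ ranges over all probability measures as $\mu$ varies. By (3) and (8), we can replace $\mu$ by a measure on at most two points without decreasing HSIC. Keeping that measure fixed, we can do the same for $\nu$.

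It remains to consider positive $2\times2$ probability tables $(q_{ij})$, since HSIC vanishes if either marginal is a single atom. Such a table has covariance operator

$$(q_{11}q_{22}-q_{12}q_{21})\,(\psi(x)-\psi(x'))\otimes(\phi(y)-\phi(y')).$$

Put $a=\sqrt{q_{11}q_{22}}$ and $b=\sqrt{q_{12}q_{21}}$. The ratio $a^2/b^2$ is the odds ratio in the statement. The arithmetic-geometric mean inequality gives $a+b\le\frac12$, so

$$|a^2-b^2|=(a+b)^2\,\frac{|a-b|}{a+b}\le\frac14\Big|\tanh\Big(\frac14\log\frac{a^2}{b^2}\Big)\Big|.$$

Equality holds when $q_{11}=q_{22}$ and $q_{12}=q_{21}$. This case is reachable, because positive $2\times2$ tables with the same odds ratio differ only by row and column scalings. Approximating the atoms by weights on small balls completes the proof. $\square$

## D.2. Proof of Proposition 5.2

The lower bound follows by approximating atoms. For the upper bound, fix a reweighted law of $C$. Let $a,b$ be the centered conditional means of $\psi(X),\phi(Y)$ given $C$, and let $S$ be their conditional cross-covariance. The reweighted cross-covariance is

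$$\Sigma=\mathbb ES+\Gamma,\qquad\Gamma=\mathbb E[a\otimes b].$$

If $X\perp\!\!\!\perp Y\mid C$, then $S=0$, and (3) and (8) give $\|\Sigma\|^2\le H_2$.

In general, draw $C,C'$ independently from the reweighted law. The equal mixture of their conditional laws has cross-covariance

$$M=\Big[\frac{S+S'}2+\frac{a\otimes b+a'\otimes b'}4\Big]-\frac{a\otimes b'+a'\otimes b}4.$$

The bracket is a function of $C$ plus a function of $C'$, and its mean is $\mathbb ES+\Gamma/2$. The last term has conditional mean zero given either $C$ or $C'$, so it is orthogonal to the bracket in $L^2$. Its second moment is

$$\tfrac18\big(\mathbb E\|a\|^2\,\mathbb E\|b\|^2+\|\Gamma\|^2\big)\ge\tfrac14\|\Gamma\|^2.$$

Therefore

$$H_2\ge\mathbb E\|M\|^2\ge\|\mathbb ES+\Gamma/2\|^2+\|\Gamma/2\|^2\ge\tfrac12\|\Sigma\|^2.$$

For the example, use delta kernels and let $C$ be uniform on $\{1,2,3\}$. Let $X=Y$ equal $C$ with probability $\frac13$, and let it be a fresh uniform draw otherwise. Reweighting $C$ to probabilities $p_i$ gives Example 3.1 with $e_i=(p_i-\frac13)/3$. Here $-e_i\le\frac19$ and $\sum_ie_i^2\le\frac2{27}$, so (1) gives

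$$\mathrm{HSIC}\le\tfrac29-\tfrac1{27}\textstyle\sum_ie_i^2.$$

The unique maximizer is the uniform law on all three values of $C$. $\square$
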